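# Strong Duality for Spectral Risk-Averse MDPs with Expectation Constraints: A Counterexample and Short Proofs of Two Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Ahmad, Ramzan, Omair and Habib (*Mathematics* 2024, 12, 1954) asserts strong duality for Markov decision processes (MDPs) with a nested spectral risk objective and expectation constraints, given bounded costs and Slater's condition. We show that the theorem is false as stated, so it has no proof at full strength. A two-state example refutes it for conditional value at risk (CVaR), and the mean is the only spectral measure for which it holds. We then give short proofs of two corrected statements, both under bounded costs and Slater's condition. First, the ordinary Lagrangian has no gap if a risk-averse spectral measure acts only on the environment's randomness and policies may depend on the history. Second, the original objective has no gap if the spectrum is bounded and the Lagrangian uses the positive parts of the constraint values. Both results cover finite and infinite horizons and give finite optimal multipliers.

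**Keywords:** constrained Markov decision process; spectral risk; duality gap; exact penalty

**MSC:** 90C40; 90C46; 91G70

## 1. Introduction

A planner in a high-stakes setting may want to guard against bad outcomes while respecting a budget. Lagrangian methods move the budget into the objective, and they recover the optimal value when the duality gap is zero. For risk-neutral MDPs, Slater's condition ensures this; see Altman [2] and Paternain et al. [3]. Theorem 1 of Ahmad et al. [1] asserts the same for nested spectral risk objectives. Its proof imposes regularity conditions on the spectrum, and names CVaR and mean–CVaR as satisfying them.

**That theorem is false, so we cannot give a simpler proof of it as stated.** Suppose that an action earns reward 1, the alternative earns 0, and the budget allows the action to be taken with probability at most 1/2. Under every feasible policy, the worst half of the outcomes has average reward 0. The dual problem interpolates between always and never acting, and has value 1/2.

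Related models show both kinds of behavior. Ma et al. [4] exhibit a gap for stationary policies with a robust objective and a robust constraint, and Mukhopadhyay et al. [5] exhibit one for peak-cost constraints. Zhang et al. [6] obtain strong duality for robust MDPs by defining the value of a lottery over policies to be the average of their values. Lee et al. [7] obtain a partial duality result for optimized certainty equivalents of the occupation measure, with the auxiliary variables held fixed. The mechanism in the example above is also known: spectral risk is concave, rather than affine, in the distribution of the loss [8]. Çavuş and Ruszczyński [9] use this property of CVaR to show that deterministic policies suffice in unconstrained problems.

### Research Contributions

Assume bounded costs and Slater's condition.

- **Theorem 1** gives a finite counterexample for every nested spectral objective other than the mean.
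- **Theorem 2** keeps the Lagrangian of [1] but averages over the agent's own randomization. It proves strong duality over history-dependent policies for every risk-averse spectrum. The closest result is [6]. Here the value of a mixture comes from a recursion, so its concavity has to be proved.
- **Theorem 3** keeps the objective of [1] but clips the constraint values at zero. It proves strong duality for every bounded spectrum, over either history-dependent or Markov policies.

Each positive result follows from one backward induction and Kuhn's device [10] for turning a lottery over policies into a single policy. Neither needs derivatives of the spectrum, repeated integration by parts, or compactness of occupation measures.

Section 2 fixes notation, and Sections 3–5 prove the three theorems. Section 6 compares them on one example. Section 7 locates the error in [1], and Section 8 concludes.

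## 2. Preliminaries

### 2.1. Action and State Spaces

The action space $\mathcal A$ and state space $\mathcal S$ are Borel subsets of Euclidean spaces, and may be finite. The set of periods $T$ is $\{1,\dots,|T|\}$ or $\{1,2,\dots\}$. The dynamics are $s_1\sim p_0$ and $s_{t+1}\sim p_t(\cdot\mid s_t,a_t)$, where the $p_t$ are Borel kernels.

### 2.2. Policy Space

A history is $h_t=(s_1,a_1,\dots,s_t)$. A policy $\pi$ is a sequence of Borel probability kernels $\pi_t(da\mid h_t)$, and $\mathcal P$ is the set of all policies. A policy is *Markov* if $\pi_t$ depends only on $s_t$, and *stationary* if it is also independent of $t$. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the induced law and expectation.

### 2.3. Reward, Constraint Functions and Discount Factor

Fix $\gamma\in(0,1)$. The reward $g_0(s,a)$ and costs $g_1(s,a),\dots,g_m(s,a)$ are bounded and Borel. Adding a constant to $g_0$ shifts all objective values equally, so we assume $g_0\ge0$. Choose $B>0$ with $|g_i|\le(1-\gamma)B$ for $0\le i\le m$.

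### 2.4. Reference Equations

The constraint vector $V(\pi)$ has components

$$V_i(\pi)=\mathbb E^\pi\sum_{t\in T}\gamma^{t-1}g_i(s_t,a_t),\qquad 1\le i\le m. \tag{1}$$

*Slater's condition* says that some policy makes every component negative.

A *spectrum* is a Borel function $\varphi\ge0$ on $[0,1]$ with integral 1. Put $w(q)=\int_{1-q}^1\varphi(u)\,du$. For a reward $X\in[0,B]$ with quantile function $F_X^{-1}$, define

$$\mathbb M[X]=\int_0^1\varphi(u)F_X^{-1}(u)\,du=\int_0^B w\big(\mathbb P(X>x)\big)\,dx. \tag{2}$$

The second equality is Fubini's theorem. The operator $\mathbb M$ is monotone and positively homogeneous, and it commutes with adding constants.

The spectrum is *risk-averse* if $\varphi$ is nonincreasing. In that case $w$ is convex, and $X\mapsto\mathbb M[X]$ is concave [11]. The mean corresponds to $\varphi=1$. CVaR of the worst fraction $\alpha$ corresponds to $\varphi=\alpha^{-1}\mathbf 1_{[0,\alpha]}$.

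If $\varphi\le K$, then $w$ is $K$-Lipschitz, so

$$|\mathbb M[X]-\mathbb M[Y]|\le K\int_0^B|\mathbb P(X>x)-\mathbb P(Y>x)|\,dx. \tag{3}$$

The right side is at most $K\,\mathbb E|X-Y|$ when $X$ and $Y$ are defined on a common space.

The nested objective of [1, Equation (2)] is

$$v_t^\pi(h_t)=\mathbb M^\pi\big[g_0(s_t,a_t)+\gamma v_{t+1}^\pi(h_{t+1})\mid h_t\big],\qquad M_0(\pi)=\mathbb M[v_1^\pi(s_1)]. \tag{4}$$

As in [1, Sections 2.4 and 2.6], the conditioning stops at the current state. Thus $\mathbb M^\pi$ acts on the randomness of both $a_t$ and $s_{t+1}$. The convention for the initial state is unimportant: our examples have deterministic $s_1$, and our proofs also work with $\mathbb E[v_1^\pi(s_1)]$.

For a finite horizon, set $v_{|T|+1}^\pi=0$. All values lie in $[0,B]$ and are Borel by (2). For an infinite horizon, take the limit of the $n$-period truncations. Each step of (4) is a $\gamma$-contraction in the supremum norm. Hence the limit exists and satisfies (4), and truncation changes $M_0$ by at most $\gamma^nB$.

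## 3. Risk-Averse Markov Decision Processes with Cumulative Constraints

"Problem 1" and its dual are

$$P^*=\sup\{M_0(\pi):\pi\in\mathcal P,\ V(\pi)\le0\}, \tag{5}$$

$$D^*=\inf_{\lambda\ge0}\ \sup_{\pi\in\mathcal P}\ \{M_0(\pi)-\lambda\cdot V(\pi)\}. \tag{6}$$

Our multipliers are the negatives of those in [1]. Weak duality, $D^*\ge P^*$, is immediate.

### Failure of Strong Duality for "Problem 1"

**Theorem 1.** *Let $\varphi$ be a spectrum that is not almost everywhere 1. For every $\gamma\in(0,1)$ and every horizon $2\le|T|\le\infty$, there is an MDP with at most four states, two actions and one constraint that satisfies Slater's condition and has $D^*>P^*$. The gap persists over randomized Markov or stationary policies. If $\varphi$ is risk-averse, two states and one period suffice.*

**Proof.** Suppose that $V_1(\pi^-)+V_1(\pi^+)=0$. Averaging the Lagrangian over these two policies cancels the multiplier, so

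$$D^*\ge\tfrac12\big(M_0(\pi^-)+M_0(\pi^+)\big). \tag{7}$$

In both constructions below, the actions are 0 and 1, the initial state is $o$, and $z$ is absorbing. Unspecified rewards and costs are zero.

*Case 1: $w$ is not concave.* Since $w$ is continuous, there are $0\le b-\eta<b+\eta\le1$ with

$$w(b)<\tfrac12\big(w(b-\eta)+w(b+\eta)\big).$$

Every risk-averse spectrum other than the mean falls in this case, with $b=\eta=1/2$.

Let both actions lead from $o$ to $z$, and set

$$g_0(o,a)=a,\qquad g_1(o,a)=a-b.$$

A policy that takes action 1 at $o$ with probability $q$ has $M_0=w(q)$ and $V_1=q-b$. Thus $q=0$ is strictly feasible and $P^*=w(b)$. Applying (7) to $q=b\pm\eta$ gives $D^*>P^*$.

*Case 2: $w$ is concave.* This case includes the opposite sign convention, in which the upper tail is weighted. Since $w$ is not the identity, $\beta=w(1/2)>1/2$. Since $w$ is absolutely continuous and nonconstant, it has a finite positive derivative at some $b\in(0,1)$. Put $c=w(b)$.

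At $o$, action 0 leads to $y$, and action 1 leads to $x$ or $y$ with equal probability. Both $x$ and $y$ lead to $z$. Set

$$g_0(x,a)=a,\qquad g_0(y,a)=c,\qquad g_1(x,a)=a-b.$$

Let $r$ and $q$ be the probabilities of action 1 at $o$ and $x$, respectively; only one history reaches $x$. Then $V_1=\gamma r(q-b)/2$, so $(r,q)=(1,0)$ is strictly feasible. The continuation values at $x$ and $y$ are $w(q)$ and $c$. A feasible policy has $r=0$ or $q\le b$, and hence $P^*\le\gamma c$.

Let $\pi^\pm$ have $r=1$ and $q=b\pm\eta$. By (2),

$$M_0(\pi^+)=\gamma\big[c+\beta\,(w(b+\eta)-c)\big],\qquad M_0(\pi^-)=\gamma\big[c-(1-\beta)(c-w(b-\eta))\big].$$

Their sum is $2\gamma c+\gamma(2\beta-1)w'(b)\eta+o(\eta)$, which exceeds $2\gamma c$ for small $\eta>0$. Again (7) gives $D^*>P^*$.

All the policies used can be taken to be stationary. □

**Note.** Two other readings of [1] do not remove the CVaR counterexample.

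1. Equation (16) of [1] replaces the nested objective by $\mathbb E[\varphi(F_R(R))R]$, where $R$ is the discounted return. This equals $\mathbb M[R]$ when $F_R$ is continuous. In Case 1, add an independent second-period reward that is uniform on $[0,\kappa]$. Then $F_R$ is continuous and $|\mathbb M[R]-w(q)|\le\kappa$ for every policy, so the gap survives for small $\kappa$.
2. The text of [1] gives $\varphi$ the range $[0,1]$. With integral 1, this would leave only the mean and exclude CVaR. If the CVaR spectrum is instead rescaled to that range, the objective in Case 1 is multiplied by a positive constant, and the gap remains.

## 4. Risk-Averse Markov Decision Processes with Averaged Actions

In Case 1, the risk measure penalizes the agent's own coin toss. The first correction averages over that toss and applies $\mathbb M$ only to the environment:

$$\begin{aligned}Q_t^\pi(h_t,a)&=g_0(s_t,a)+\gamma\,\mathbb M\big[u_{t+1}^\pi(h_t,a,s')\big],\qquad s'\sim p_t(\cdot\mid s_t,a),\\ u_t^\pi(h_t)&=\int Q_t^\pi(h_t,a)\,\pi_t(da\mid h_t),\qquad \widetilde M_0(\pi)=\mathbb M[u_1^\pi(s_1)].\end{aligned} \tag{8}$$

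Terminal values and infinite horizons are treated as in (4). This is the recursion for Markov risk measures [12], with random actions evaluated as in robust dynamic programming [13]. We have $\widetilde M_0=M_0$ on deterministic policies, and on all policies when $\varphi=1$.

Let "Problem 1′" be Problem 1 with objective $\widetilde M_0$, and let $\widetilde P^*$ be its value.

### Strong Duality for "Problem 1′"

Imagine secretly choosing policy $\sigma$ with probability $\varepsilon$, and policy $\pi$ otherwise. Below, $\theta_t$ is the posterior probability that $\sigma$ was chosen. The construction is Kuhn's [10].

**Proposition 1.** *Given $\pi,\sigma\in\mathcal P$ and $\varepsilon\in[0,1]$, there are $\tau\in\mathcal P$ and Borel weights $\theta_t(h_t)\in[0,1]$ such that $\theta_1=\varepsilon$, the weight $\theta_{t+1}$ depends only on $(h_t,a_t)$, and at every history*

$$(1-\theta_{t+1})\,\tau_t(da)=(1-\theta_t)\,\pi_t(da),\qquad \theta_{t+1}\,\tau_t(da)=\theta_t\,\sigma_t(da). \tag{9}$$

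*Moreover,*

$$\tau_t=(1-\theta_t)\pi_t+\theta_t\sigma_t,\qquad \mathbb E^\tau\theta_t=\varepsilon,\qquad V(\tau)=(1-\varepsilon)V(\pi)+\varepsilon V(\sigma). \tag{10}$$

**Proof.** Given $\theta_t$, define $\tau_t$ by (10), and let $\theta_{t+1}(h_t,\cdot)$ be the density of $\theta_t\sigma_t$ with respect to $\tau_t$. This gives (9). For measurability we use Doob's form of the Radon–Nikodym theorem [14, V.58]: if finite kernels into a countably generated space satisfy $k\le k'$, then $dk/dk'$ has a jointly measurable version with values in $[0,1]$.

All three policies face the same transition kernels. Hence (9) and induction on $t$ give

$$(1-\theta_t)\,\mathbb P^\tau(dh_t)=(1-\varepsilon)\,\mathbb P^\pi(dh_t),\qquad \theta_t\,\mathbb P^\tau(dh_t)=\varepsilon\,\mathbb P^\sigma(dh_t).$$

Integrating the second identity gives $\mathbb E^\tau\theta_t=\varepsilon$. Adding the two gives the formula for $V(\tau)$. □

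**Theorem 2.** *Suppose that $\varphi$ is risk-averse, the rewards and costs are bounded, and Slater's condition holds. Then, over history-dependent policies and for a finite or infinite horizon,*

$$\widetilde P^*=\min_{\lambda\ge0}\ \sup_{\pi\in\mathcal P}\ \{\widetilde M_0(\pi)-\lambda\cdot V(\pi)\}.$$

**Proof.**

*Risk-averse objective.* Take $\pi,\sigma,\varepsilon,\tau$ as in Proposition 1. For a finite horizon, we show by backward induction that

$$u_t^\tau\ge(1-\theta_t)u_t^\pi+\theta_tu_t^\sigma. \tag{11}$$

Both sides vanish after the last period. Assume (11) at $t+1$. Since $\theta_{t+1}$ does not depend on the next state, it is a constant inside $\mathbb M$ in (8). Monotonicity and concavity of $\mathbb M$ therefore give

$$Q_t^\tau\ge(1-\theta_{t+1})Q_t^\pi+\theta_{t+1}Q_t^\sigma.$$

Integrating against $\tau_t$ and using (9) proves (11). Applying $\mathbb M$ at $t=1$ yields

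$$\widetilde M_0(\tau)\ge(1-\varepsilon)\widetilde M_0(\pi)+\varepsilon\widetilde M_0(\sigma). \tag{12}$$

For an infinite horizon, apply (12) to the truncations and pass to the limit.

*Concavity of the perturbation function.* Let $\Psi(\xi)=\sup\{\widetilde M_0(\pi):V(\pi)\le\xi\}$, with $\sup\emptyset=-\infty$. By (10) and (12), $\Psi$ is concave. It is at most $B$, and Slater's condition makes it finite near 0.

A proper concave function has a supergradient at each interior point of its domain [15, Theorem 23.4]. Thus some $\lambda$ satisfies $\Psi(\xi)\le\Psi(0)+\lambda\cdot\xi$ for all $\xi$. Since $\Psi$ is nondecreasing, $\lambda\ge0$. For every policy,

$$\widetilde M_0(\pi)\le\Psi(V(\pi))\le\widetilde P^*+\lambda\cdot V(\pi).$$

Together with weak duality, this proves the theorem. □

The last step is the standard perturbation argument, also used in [1,3]. Taking $\varphi=1$ recovers risk-neutral strong duality. With Theorem 1, this shows that *the assertion of [1] holds over $\mathcal P$ for all MDPs with bounded costs and Slater's condition if and only if $\mathbb M$ is the mean.*

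**Note.** Theorem 2 fails over Markov policies. Take CVaR of the worst half. Let action $a\in\{0,1\}$ at $o$ lead to $x$ or $y_a$ with equal probability, followed by absorption. The nonzero rewards and costs are given by

$$g_0(x,a)=a,\qquad g_0(y_j,a)=j,\qquad g_1(o,a)=a-1,\qquad g_1(x,a)=2a/\gamma.$$

If action 1 has probability $r$ at $o$ and $q$ at $x$, then $\widetilde M_0=\gamma rq$ and $V_1=r+q-1$. The primal value is $\gamma/4$. Averaging $(r,q)=(0,0)$ and $(1,1)$ as in (7) shows that the dual value is at least $\gamma/2$.

## 5. Clipped Lagrangian-Based Constraint Handling

The second correction leaves Problem 1 unchanged and replaces $V_i$ in the Lagrangian by $V_i^+=\max\{V_i,0\}$. This differs from the clipping in [1,16], which is applied to each period's cost. The proof follows a classical pattern. Mixing with a Slater point restores feasibility, as in Robinson [17], and a Lipschitz estimate then gives an exact penalty, as in Clarke [18]. To obtain that estimate on an infinite horizon, we alter the policy in only finitely many periods.

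**Theorem 3.** *Suppose that $\varphi\le K<\infty$, the rewards and costs are bounded, and Slater's condition holds. For a finite or infinite horizon, there is $\Lambda<\infty$ such that*

$$P^*=\sup_{\pi\in\mathcal P}\ \{M_0(\pi)-\lambda\cdot V^+(\pi)\}\qquad\text{whenever all }\lambda_i\ge\Lambda. \tag{13}$$

*Hence the clipped dual attains its minimum $P^*$. If all $\lambda_i>\Lambda$, the maximizers in (13), if any, are exactly the optimal policies of Problem 1. The same statements hold when the problem and Slater's condition are restricted to Markov policies.*

**Proof.**

*Expectation-based constraints.* Choose $\delta>0$ and a policy $\sigma^0$ with all $V_i(\sigma^0)\le-2\delta$. Set $N=|T|$ if the horizon is finite. Otherwise choose $N\ge1$ with $2\gamma^NB\le\delta$.

Given $\pi$, let $\sigma$ use the kernels of $\sigma^0$ through period $N$ and those of $\pi$ afterwards. Then all $V_i(\sigma)\le-\delta$. Put

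$$\nu=\sum_iV_i^+(\pi),\qquad \varepsilon=\frac{\nu}{\nu+\delta}.$$

The policy $\tau$ of Proposition 1 is feasible, because $V_i(\tau)\le(1-\varepsilon)\nu-\varepsilon\delta=0$.

*Risk-averse objective.* Put $d_t=\mathbb E^\tau|v_t^\pi-v_t^\tau|$. For $t>N$ we have $\tau_t=\pi_t$ at every history, so $d_{N+1}=0$.

We compare the two recursions (4) by changing first the action kernel and then the continuation value. By (10), replacing $\pi_t$ by $\tau_t$ changes the conditional probability of any event by at most $\theta_t$. Two applications of (3) therefore give

$$|v_t^\pi-v_t^\tau|\le KB\,\theta_t+\gamma K\,\mathbb E^\tau\big[\,|v_{t+1}^\pi-v_{t+1}^\tau|\mid h_t\big]. \tag{14}$$

Taking expectations gives $d_t\le KB\varepsilon+\gamma Kd_{t+1}$. Hence

$$|M_0(\pi)-M_0(\tau)|\le Kd_1\le C\varepsilon,\qquad C=K^2B\sum_{j=0}^{N-1}(\gamma K)^j.$$

*Exactness.* The constant $\Lambda=C/\delta$ does not depend on $\pi$. Since $\tau$ is feasible and $\varepsilon\le\nu/\delta$,

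$$M_0(\pi)\le P^*+\Lambda\sum_iV_i^+(\pi).$$

Feasible policies pay no penalty, so (13) follows. If all $\lambda_i>\Lambda$, every infeasible policy has penalized value strictly below $P^*$.

*Markov policies.* Only (10) was used from Proposition 1. For Markov $\pi$ and $\sigma$, we obtain it by the construction of Derman and Strauch [19]. Let $\mu_t^\pi$ be the law of $s_t$ under $\pi$, and set

$$\mu_t=(1-\varepsilon)\mu_t^\pi+\varepsilon\mu_t^\sigma,\qquad \theta_t=\frac{d(\varepsilon\mu_t^\sigma)}{d\mu_t}\in[0,1],\qquad \tau_t=(1-\theta_t)\pi_t+\theta_t\sigma_t.$$

Then $\tau$ is Markov, and $\mu_t(ds)\tau_t(da\mid s)$ is the corresponding mixture of the two state–action laws. By induction, $s_t$ has law $\mu_t$ under $\tau$, which gives (10). □

Appendix A gives a version for stationary policies, without attainment of the dual minimum.

## 6. Numerical Example

Take Case 1 of Theorem 1 with $b=1/2$ and CVaR of the worst half. Then $M_0=(2q-1)^+$, $\widetilde M_0=q$ and $V_1=q-1/2$. Maximizing each Lagrangian over $q\in[0,1]$ gives the following exact values.

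| Formulation | Dual function | Primal value | Dual value |
|---|---|---|---|
| As in [1] | $\max\{\lambda/2,\ 1-\lambda/2\}$ | $0$ | $1/2$ |
| Averaged actions (Theorem 2) | $\max\{\lambda/2,\ 1-\lambda/2\}$ | $1/2$ | $1/2$ |
| Clipped Lagrangian (Theorem 3) | $\max\{0,\ 1-\lambda/2\}$ | $0$ | $0$ |

Here the first correction raises the primal value, and the second lowers the dual value.

## 7. Discussion

The proof in [1] seeks a mixed policy whose objective value is the corresponding mixture of two objective values. In passing from its Equation (36) to (37), it holds the factor $f_1=\varphi(F(R))$ fixed while the occupation measure varies. However, $F$ is the distribution function of the return, so it changes with the policy. In Section 6, the policies $q=0$ and $q=1$ have values 0 and 1, while their equal mixture has value 0.

The results of [1] on instantaneous constraints and on convergence are derived from its Theorem 1. Those derivations therefore do not establish them. We do not prove those results here.

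## 8. Conclusions

For the nested objective and ordinary Lagrangian of [1], bounded costs and Slater's condition guarantee strong duality only for the mean. Under those two hypotheses, duality can be restored in either of two ways. One can average over the agent's randomization, given a risk-averse spectrum and history-dependent policies. Alternatively, one can clip the constraint values, given a bounded spectrum and history-dependent or Markov policies. Neither result asserts that the inner maximization over policies can be carried out efficiently.

## Appendix A

### Stationary Policies

Suppose that the horizon is infinite, the transition kernel does not depend on $t$, and $\varphi\le K$. Suppose also that a stationary policy $\sigma$ has all $V_i(\sigma)\le-\delta<0$. We show that, over stationary policies, the infimum of the clipped dual equals the primal value $P^*_{\rm st}$.

Given a stationary $\pi$, define $\nu$ and $\varepsilon$ as in Theorem 3. Following the usual occupation-measure construction [2,20], put

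$$\rho^\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mu_t^\pi,\qquad \rho=(1-\varepsilon)\rho^\pi+\varepsilon\rho^\sigma,\qquad \theta=\frac{d(\varepsilon\rho^\sigma)}{d\rho}\in[0,1].$$

Let $\tau=(1-\theta)\pi+\theta\sigma$, and let $p_\tau$ be its state transition kernel. Then $\rho=(1-\gamma)p_0+\gamma\rho p_\tau$, and iterating this equation gives $\rho=\rho^\tau$. Consequently,

$$V(\tau)=(1-\varepsilon)V(\pi)+\varepsilon V(\sigma)\le0,\qquad \mathbb E^\tau\theta(s_t)\le\frac{\varepsilon\,\gamma^{1-t}}{1-\gamma}.$$

Applying (14) to the $n$-period truncations gives

$$M_0(\pi)\le P^*_{\rm st}+\Lambda_n\nu+2\gamma^nB,\qquad \Lambda_n=\frac{K^2B}{\delta(1-\gamma)}\sum_{j=0}^{n-1}K^j.$$

Thus the clipped dual function at $(\Lambda_n,\dots,\Lambda_n)$ lies between $P^*_{\rm st}$ and $P^*_{\rm st}+2\gamma^nB$. Let $n\to\infty$. □
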